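\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\sv}{\mathsf v}
\newcommand{\scol}{s_{\mathrm c}}
\newcommand{\dconv}{\stackrel{\mathrm d}{\rightarrow}}

\title{Congestion collapse in finite-pool queues\\ and random Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a queue in which $n$ customers arrive at i.i.d.\ times and share a server whose throughput is largest when $K$ customers are present. If the capacity is too small, the rush hour pushes the queue past this point and the system collapses. We assume that the service requirement $S$ has a finite moment of some order above two, that the speed of each customer is non-increasing in the queue length, and that the throughput has a quadratic maximum. In three regimes, and for $K=o(n)$ at least of an explicit critical order, we prove that the smallest capacity that avoids collapse converges, after centring and scaling, to the top eigenvalue of a Schr\"odinger operator. At the critical order the potential contains a white noise. If the arrival density falls linearly from a peak at the opening time and $K\sim\kappa\sqrt n$, convergence to an explicitly scaled Tracy--Widom$(\beta)$ law holds if and only if $x^3\Prob(S>x)\to0$. A tail of index three adds an inverse-square term to the potential. Power-law service densities with tail index in $(2,3)$ change the exponents and lead to a harmonic oscillator, and so does a quadratic arrival peak after the opening time.
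\end{abstract}

\section{Introduction}
Many service systems lose efficiency when they are crowded. A computer that runs too many jobs starts thrashing \cite{denning}, and the flow out of a city centre drops when it holds too many vehicles \cite{daganzo}. A single rush hour can bring such a system down, because a long queue lowers the throughput and this makes the queue longer still. The basic design question is how much capacity is needed to get through the day. This question is transient in nature. A short overload may be survived, while a random burst may cause a collapse in a system that is never overloaded on average.

We address it for a finite pool of $n$ customers with i.i.d.\ arrival times. The customers present share the server equally, and the total service rate depends on their number. This is the state-dependent processor-sharing queue \cite{guptazhang}, whose fluid version is known in transportation science as the generalized bathtub model \cite{jin}. Each realization of the day has a \emph{critical capacity}, below which the queue collapses and above which it does not. We determine its limit law in three regimes, and show that both the law and the scaling exponents can depend on the tail of the service requirement.

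Diffusion approximations for rush hours go back to Newell \cite{newell}. The finite-pool model with a server of constant speed is the $\Delta_{(i)}/G/1$ queue of Honnappa, Jain and Ward \cite{hjw}. Bet, van der Hofstad and van Leeuwaarden \cite{bhl} and Bet \cite{bet} showed that at critical load its queue length converges to a reflected Brownian motion with parabolic drift. See \cite{bhlheavy} for infinite variance and \cite{bkm} for exact transforms. With time-homogeneous input, diffusion limits for processor sharing are due to Gromoll \cite{gromoll} and, for state-dependent rates, to Gupta and Zhang \cite{guptazhang}. Congestion triggered by fluctuations in a constant inflow is studied in \cite{krall}.

Our starting point is the following observation. The derivative of the free process in \cite{bet} is a white noise minus a linear function. This is the potential of the stochastic Airy operator, whose extreme eigenvalue has the Tracy--Widom law \cite{tw} by a theorem of Ram\'irez, Rider and Vir\'ag \cite{rrv}. When the throughput has a quadratic maximum, the free process should drive a Riccati equation instead of the reflection map, and the explosions of this equation detect the spectrum \cite{halperin,rrv}. For exponential service requirements such a Riccati limit is to be expected from the theory of noisy saddle-node bifurcations \cite{bg}.

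For general service requirements the state of the queue is a measure, the server is not work conserving, and the system remembers for a long time that it started empty. This memory can survive in the limit. We therefore do not reduce the queue to a diffusion. We work with an exact nonlinear Volterra equation and bound the critical capacity from above by a barrier and from below by an energy inequality. The two bounds meet at the top eigenvalue.

Section \ref{sec:model} contains the model, the two theorems and the Volterra equation. Section \ref{sec:proof} proves the limit theorem. Section \ref{sec:tw} proves that the tail condition for the Tracy--Widom limit is sharp, and Section \ref{sec:conclusions} lists what remains open.

\section{The model and the main result}\label{sec:model}
Customer $i\in\{1,\dots,n\}$ arrives at time $T_i$ and requires an amount $S_i>0$ of work. All these variables are independent. The $T_i$ have density $f$ on $[0,\infty)$ and distribution function $F$. The $S_i$ have distribution $G$ and tail $\bar G=1-G$. Throughout,
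\begin{equation}\label{eq:tail}
\E[S]=1,\qquad \bar G(x)=O(x^{-\alpha})\quad\text{for some }\alpha\in(2,3).
\end{equation}
We put
\[
k(z):=\E[(S-z)^+],\qquad m:=\int_0^\infty k(z)\,\dd z=\E[S^2]/2 .
\]
The arrival density has a single highest peak, at a time $t_*\ge0$, and the unit of time is chosen so that
\begin{equation}\label{eq:peak}
f(t_*)=1,\qquad \sup_{|t-t_*|\ge\delta}f(t)<1\quad\text{for all }\delta>0 .
\end{equation}

The system starts empty, and $Q(t)$ is the number of customers present at time $t$. Each of them is served at rate $(nc/K)\,v(Q(t)/K)$, where $c>0$ is the \emph{capacity} and $K=K_n$. The total service rate is thus $nc\,r(Q(t)/K)$, where $r(y):=yv(y)$. We fix $L>1$ and assume that $v:[0,L]\to(0,\infty)$ is continuous and non-increasing, that $r(y)<1$ for $y\neq1$, and that for some $a>0$
\begin{equation}\label{eq:r}
r(y)=1-a(y-1)^2+o((y-1)^2)\qquad\text{as }y\to1 .
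\end{equation}
Examples are $v(y)=2-y$ with $L<2$, and $v(y)=\mathrm e^{1-y}$.

The queue \emph{collapses} at the first time at which $Q(t)\ge LK$. The \emph{critical capacity} is the random variable
\[
\cC_n:=\inf\{c>0:\text{ the queue with capacity $c$ never collapses}\}.
\]
It is a true threshold. Indeed, let $c'>c$. As long as every customer has received at least as much service under $c'$ as under $c$, the queue under $c'$ is no longer and its customers are served faster. By induction over arrivals and departures this ordering persists. Hence there is a collapse if $c<\cC_n$, and none if $c>\cC_n$.

We now describe the limit. Let $J$ be $\R$ or $(0,\infty)$. Let $W=\sigma B$, where $\sigma\geq0$ and $B$ is a standard Brownian motion on the closure $\bar J$ with $B(0)=0$, and put $W=0$ outside $\bar J$. A \emph{potential} is a continuous function $V$ on $J$ with $V(s)\ge |s|/C-C$ for some $C>0$. Define
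\begin{equation}\label{eq:Lambda}
\begin{split}
\mathcal E(\psi)&:=-\int_J\Big(\frac{m^2}{a}\psi'^2+V\psi^2+2W\psi\psi'\Big)\dd s,\\
\Lambda(V)&:=\sup\{\mathcal E(\psi):\psi\in C_c^\infty(J),\ \|\psi\|_2=1\}.
\end{split}
\end{equation}
This is the top eigenvalue of $\frac{m^2}{a}\frac{\dd^2}{\dd s^2}-V+W'$, with a Dirichlet condition at zero if $J=(0,\infty)$. It is a.s.\ finite: with $\bar W(s)=\int_{s-1}^sW$, an integration by parts and a completion of the square give $\Lambda(V)\le\sup_J(\bar W'+am^{-2}(W-\bar W)^2-V)$.

We distinguish three cases. Each has an exponent $\gamma$, a centring $c_n$ and a potential. In all of them $\theta>0$.
\begin{itemize}
\item[(I)] \emph{Peak at the opening, tail index at least three.} Here $t_*=0$, $f(t)=1-\theta t+O(t^2)$, and $x^3\bar G(x)\to\ell\in[0,\infty)$. We set
\[
\gamma=\tfrac13,\qquad c_n=1,\qquad J=(0,\infty),\qquad V(s)=\theta s+\frac{\ell}{2s^2}.
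\]
\item[(II)] \emph{Peak at the opening, tail index in $(2,3)$.} Here $f$ is as in (I), and $G$ has a density $G'(x)\sim\alpha\ell x^{-\alpha-1}$ with $\ell>0$. With $\Gamma(z):=\theta zK/n+k(z)$, we set
\[
\gamma=\frac{\alpha+1}{4\alpha},\quad c_n=1-\min_{z\ge0}\Gamma(z),\quad J=\R,\quad V(s)=\frac{\alpha\theta}{2}\Big(\frac\theta\ell\Big)^{1/\alpha}s^2 .
\]
\item[(III)] \emph{Interior peak.} Here $t_*>0$ and $f(t)=1-\theta(t-t_*)^2+o((t-t_*)^2)$. We set
\[
\gamma=\tfrac12,\qquad c_n=1,\qquad J=\R,\qquad V(s)=\theta s^2 .
\]
\end{itemize}

\begin{theorem}[Scaling limit of the critical capacity]\label{th:main}
In each of the cases \textup{(I)--(III)}, let $\eps:=(K/n)^\gamma$ and assume that
\begin{equation}\label{eq:K}
K/n\to0,\qquad \frac{\E[S^2]}{K\eps^3}\to\sigma^2\in[0,\infty).
\end{equation}
Then, as $n\to\infty$,
\[
\eps^{-2}(\cC_n-c_n)\dconv\Lambda(V).
\]
\end{theorem}

The limit does not depend on $L$. We have $\sigma>0$ when $K$ is asymptotically a multiple of
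\[
n^{1/2}\ \text{ in (I)},\qquad n^{3(\alpha+1)/(7\alpha+3)}\ \text{ in (II)},\qquad n^{3/5}\ \text{ in (III)}.
\]
For $K$ of larger order, $\sigma=0$ and the limit is a constant.

Let $TW_\beta$ be the Tracy--Widom$(\beta)$ variable in the normalization of \cite{rrv}. For $\beta=1,2$ it has the classical GOE and GUE laws.

\begin{theorem}[Sharp condition for the Tracy--Widom limit]\label{th:tw}
Assume \eqref{eq:tail}--\eqref{eq:r}, $t_*=0$, $f(t)=1-\theta t+O(t^2)$ with $\theta>0$, and $K/\sqrt n\to\kappa\in(0,\infty)$. Then
\begin{equation}\label{eq:tw}
n^{1/3}(\cC_n-1)\dconv\Big(\frac{\kappa^2\theta^2m^2}{a}\Big)^{1/3}TW_\beta,\qquad \beta=\frac{\kappa^2\theta\,\E[S^2]}{a},
\end{equation}
holds if and only if $x^3\bar G(x)\to0$. If $x^3\bar G(x)\to\infty$, then $n^{1/3}(\cC_n-1)\to-\infty$ in probability.
\end{theorem}

For example, take exponential arrival times, $v(y)=2-y$ and $K\sim\sqrt n$. Then $n^{1/3}(\cC_n-1)$ converges to $TW_2$ for exponential service requirements, and to $2^{-2/3}TW_1$ for deterministic ones.

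\medskip
\textbf{Notation.} We mostly suppress the index $n$. Constants $C$ may change from line to line and never depend on $n$. We write $x_n\asymp y_n$ if $1/C\le x_n/y_n\le C$. We put $\lg(s):=\log(\mathrm e+|s|)$, so that $\lg(s+s')\le\lg(s)\lg(s')$. The auxiliary variable $\xi$ has density $\bar G$, hence tail $k$ and mean $m$, and $\mathsf E$ averages over $\xi$ only. Finally,
\[
\cP\phi(s):=\mathsf E[\phi(s-\eps\xi)].
\]

\textbf{The attained service process.} Fix $u\in\R$ and let $c:=c_n+u\eps^2$. Fix also $t_+>t_*$ with $F(t_+)<1$. Let $\sv(t):=v(Q(t)/K)$ before the collapse. From the collapse on we let the system run with $\sv(t):=1$, which does not affect $\cC_n$. Define
\[
Z(t):=\frac{nc}{K}\int_0^t\sv(t')\,\dd t' .
\]
Customer $i$ is present at time $t$ if and only if $Z(T_i)\le Z(t)<Z(T_i)+S_i$. This time change is a standard tool for processor sharing, see \cite{lsz}.

In cases (I) and (III) let $t_n:=t_*$. In case (II) let $t_n:=z_nK/n$, where $z_n$ minimizes $\Gamma$. Then $\bar G(z_n)=\theta K/n$, and with $\delta_n:=1-c_n$ we have
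\begin{equation}\label{eq:zn}
z_n\sim\Big(\frac{\ell n}{\theta K}\Big)^{1/\alpha},\qquad \delta_n\asymp t_n\asymp z_n^{1-\alpha},\qquad \eps\asymp z_n^{-(\alpha+1)/4}.
\end{equation}
In particular $\eps z_n\to\infty$, $\eps\sqrt{z_n}\to0$ and $\eps^2=o(\delta_n)$.

We measure time by $s=\eps(Z(t)-Z(t_n))$, and write $t=\tau(s)$ for the inverse. The interval $[0,t_+]$ becomes $I=[s_-,s_+]$, and the collapse time becomes $\scol\le\infty$. We also regard $\sv$ as a function of $s$. With $w:=K/(n\eps)$ and $\hat\tau(s):=(\tau(s)-t_n)/w$,
\begin{equation}\label{eq:lip}
\hat\tau(0)=0,\qquad \hat\tau'=\frac1{c\sv}\in[1/C,C],\qquad |s_\pm|\le C/w\le C\eps^{-2}.
\end{equation}

\textbf{The queue length process.} For $s\in I$ let
\[
x(s):=\frac{Q(\tau(s))-K}{K\eps},\qquad \rho(s):=\frac{f(\tau(s))}{c},\qquad U(s):=\frac{1-\cP\rho(s)}{\eps^2},
\]
where $x=\rho=0$ to the left of $s_-$. The function $\cP\rho$ is the offered load of an infinite-server queue \cite{emw}. For every fixed $T$,
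\begin{equation}\label{eq:rho}
\rho\le1+C\eps^{\alpha-1}\ \text{ on }I,\qquad |\rho-1|\le C\eps^{\alpha-1}\ \text{ on }I\cap[-T,T].
\end{equation}
Indeed, by \eqref{eq:lip} both bounds hold with $C\eps^2$ in cases (I) and (III), and with $C\delta_n$ in case (II).

For $y=1+\eps x\in[0,L]$ define
\[
p(x):=\frac{1-r(y)}{\eps^2v(y)},\qquad \tilde x:=x+\eps p(x)=\frac1\eps\Big(\frac1{v(y)}-1\Big).
\]
The map $x\mapsto\tilde x$ is non-decreasing. Moreover,
\begin{equation}\label{eq:p}
x^2/C\le p(x)\le Cx^2,\quad |\tilde x|\le C|x|,\quad\text{and}\quad \frac{p(x)}{x^2}\to a,\ \ \frac{\tilde x}{x}\to1\ \text{ as }\eps x\to0 .
\end{equation}

Let $\Pi$ be the point process of the pairs $(T_i,S_i)$ in $[0,t_+]\times(0,\infty)$, and let $\tilde\Pi:=\Pi-nf(t)\,\dd t\,G(\dd b)$ on this set. Define
\[
M(z):=\int\mathbf 1_{\{Z(t)\le z<Z(t)+b\}}\,\tilde\Pi(\dd t,\dd b),\qquad H(z):=\int_0^zM(z')\,\dd z' .
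\]
Both vanish for $z<0$. Let $\hat M(s)$ and $\hat H(s)$ be the values of $M/(K\eps)$ and $H/(K\eps)$ at $z=Z(t_n)+s/\eps$. Under the substitution $z=Z(t)$ the measure $nf(t)\,\dd t$ becomes $(K\rho/\sv)\,\dd z$. Counting the customers present therefore gives
\begin{equation}\label{eq:count}
1+\eps x=\cP[\rho/\sv]+\eps\hat M\qquad\text{on }I .
\end{equation}
Before the collapse $1/\sv=1+\eps\tilde x$, and we obtain the Volterra equation
\begin{equation}\label{eq:volterra}
x=\cP[\rho\tilde x]-\eps U+\hat M\qquad\text{on }[s_-,s_+\wedge\scol].
\end{equation}

\textbf{The scaling exponents.} The following heuristic is not used in the proofs. A deviation $K\eps$ of the queue length costs a fraction $\eps^2$ of the throughput. It thus evolves over $K/\eps$ arrivals, that is, over a time $w$. The noise in these arrivals has order $\sqrt{K/\eps}$, which explains \eqref{eq:K}. Since the system starts empty, the offered load is roughly $f(t)-k(nt/K)$. We choose $\eps$ so that this function varies by $\eps^2$ within time $w$ of its maximum. In case (II) the term $k$ moves the maximum away from the opening, to the time $t_n\gg w$.

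\textbf{Comparison with known results.} Take case (I) with $\ell=0$ and $K\sim\sqrt n$. Then $w\sim n^{-1/3}$ and $K\eps\sim n^{1/3}$ are the scales of \cite{bet,bhl}, and $W(s)-\theta s^2/2$ is the free process of those papers. There a finite second moment suffices. Here the threshold is at tail index three, which recalls the criterion $x^4\Prob(|X|>x)\to0$ of Lee and Yin \cite{leeyin} for Wigner matrices. In \cite{guptazhang} the service rate stays within $O(1/K)$ of the critical rate, and the initial state has the equilibrium profile. In our model the rate varies on the macroscopic scale, and the empty start is what produces the tail-dependent potentials.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}
\subsection{Overview of the proof}
Section \ref{sec:noise} contains the probabilistic estimates on $[0,t_+]$, after which we argue path by path. In Section \ref{sec:little} we remove the rapidly oscillating term $\hat M$ from \eqref{eq:volterra} by subtracting a process that converges to $W/m$. In Section \ref{sec:load} we identify the limit of $U$. Formally, \eqref{eq:volterra} then becomes
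\[
m\,\dd x=(ax^2-V-u)\,\dd s+\dd W .
\]
In Section \ref{sec:barrier} we show that $u>\Lambda(V)$ excludes a collapse before $t_+$. In Section \ref{sec:energy} we show that the absence of a collapse forces $u\ge\Lambda(V)$. Times after $t_+$ are treated in Section \ref{sec:end}. The assumption $x^3\bar G(x)\to\ell$ of case (I) is not used before Section \ref{sec:energy}.

\subsection{Estimates on the noise}\label{sec:noise}
Let $\mathcal J(t):=\int\mathbf 1_{\{t'\le t\}}(b\wedge\eps^{-1})\,\tilde\Pi(\dd t',\dd b)$ be the centred and truncated input of work, and let
\[
W_n(s):=\frac{\mathcal J(t_n+ws)-\mathcal J(t_n)}{K\eps},\qquad s\in\R .
\]

\begin{lemma}[Convergence of the noise]\label{lem:noise}
We have $W_n\dconv W$ uniformly on compact sets, and the variables
\[
R_n:=\sup_{|s-s'|\le1}|W_n(s')-W_n(s)|/\lg(s)
\]
are tight. Moreover, in probability,
\begin{equation}\label{eq:errors}
\sup_I|\hat M|+\sup_{s,s'\in I,\ |s-s'|\le1}\big|\hat H(s')-\hat H(s)-W_n(\hat\tau(s'))+W_n(\hat\tau(s))\big|\to0 .
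\end{equation}
\end{lemma}

\begin{proof}
All these objects are functionals of $\Pi$. We may replace $\Pi$ by a Poisson process with the same mean measure, for two reasons. First, on configurations with $j$ points the density of the law of $\Pi$ with respect to the Poisson law is
\[
\Prob\big(\mathrm{Poi}(n(1-F(t_+)))=n-j\big)\big/\Prob(\mathrm{Poi}(n)=n).
\]
This is bounded by Stirling's formula, so tightness and convergence in probability carry over. Second, the restriction of $W_n$ to $[-T,T]$ depends only on a time interval of $F$-measure $q=O(w)\to0$. On it, the total variation distance between the two laws is that between $\mathrm{Bin}(n,q)$ and $\mathrm{Poi}(nq)$, which is at most $q$.

By \eqref{eq:K} and $\gamma\ge1/3$ we have $\eps\ge K^{-1/3}/C$ and $K\ge\sqrt n/C$. We use Bernstein's inequality for martingales, see \cite{vdg}: if the jumps are at most $b_0$ and the predictable variation is at most $b_1^2$, then the supremum of the absolute value exceeds $y$ with probability at most $2\exp(-y^2/(2b_1^2+2b_0y))$.

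The process $W_n$ has independent centred increments and jumps at most $1/(K\eps^2)\to0$. When $t_n+ws\in[0,t_+]$, its variance per unit time is
\[
f(t_n+ws)\,\E[(S\wedge\eps^{-1})^2]/(K\eps^3),
\]
and otherwise it is zero. This is bounded and tends to $\sigma^2$ on $J$. The martingale functional central limit theorem gives $W_n\dconv W$. For $y\geq1$, the oscillation of $W_n$ on $[j,j+1]$ exceeds $y$ with probability at most $2\mathrm e^{-y/C}$. Taking $y=R\lg(j)$ with $R$ large and summing over $j\in\mathbb Z$ shows that $R_n$ is tight.

The process $Z$ is continuous and adapted, $Z(t_+)\le Cn/K$, and $K\rho/\sv\le CK$. Hence, for a deterministic function $\phi(\zeta,b)$, with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:bern}
\Big|\int\phi(Z(t),b)\,\dd\tilde\Pi\Big|\le C\log n\,\Big(\|\phi\|_\infty+\Big(K\iint\phi^2\,\dd\zeta\,G(\dd b)\Big)^{1/2}\Big).
\end{equation}
Divide $[0,Cn/K]$ into $O(n)$ cells of length $1/K$. By \eqref{eq:bern}, with high probability $|M|\le C\sqrt K\log n$ at all grid points. The number of points with $Z(T_i)$ in a given cell has compensator at most $C$. The same is true for the number with $Z(T_i)+S_i$ in the cell. By \eqref{eq:bern}, all these numbers are at most $C\log n$ with high probability. Thus $M$ varies by at most $C\log n$ within a cell, and $\sup_I|\hat M|\le CK^{-1/6}\log n\to0$.

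For $0\le z'-z\le1/\eps$ consider
\[
\phi(\zeta,b)=\big|[\zeta,\zeta+b]\cap[z,z']\big|-(b\wedge\eps^{-1})\mathbf 1_{\{z<\zeta\le z'\}} .
\]
Its integral in \eqref{eq:bern} is $K\eps$ times the difference in \eqref{eq:errors}. We have $|\phi|\le b\wedge\eps^{-1}$, and $\phi=0$ unless $\zeta\in[z-b,z]\cup[z'-b,z']$. By \eqref{eq:tail},
\[
\iint\phi^2\,\dd\zeta\,G(\dd b)\le2\,\E[S(S\wedge\eps^{-1})^2]\le C\eps^{\alpha-3}.
\]
Apply \eqref{eq:bern} to the $O(n^2)$ such pairs of grid points. Moving $z$ or $z'$ within a cell changes the integral by at most $C\eps^{-1}\log n$. With high probability the second supremum in \eqref{eq:errors} is therefore at most
\[
C\log n\,\big((K\eps^2)^{-1}+(K\eps^{5-\alpha})^{-1/2}\big)\le CK^{-(\alpha-2)/6}\log n\to0 .\qedhere
\]
\end{proof}

By Skorokhod's representation theorem and the transfer theorem \cite{kallenberg}, every subsequence has a further subsequence along which the queues can be realized on one probability space with the following properties. Almost surely, $W_n\to W$ locally uniformly, $R_n$ is bounded and \eqref{eq:errors} holds. Until the end of Section \ref{sec:energy} we fix such a subsequence and such a sample point. Constants may depend on the sample point.

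\subsection{A sample path Little's Law}\label{sec:little}
On the clock $Z$, the queue length and the workload are, up to noise, the convolutions of the arrival intensity with $\bar G$ and with $k$. The next lemma expresses the first as a linear filter of the second.

\begin{lemma}[Queue length as a filter of the workload]\label{lem:nu}
There is a signed measure $\nu$ on $[0,\infty)$ of total mass $1/m$ such that $k*\nu=\bar G$ and $\int\lg(z)\,|\nu|(\dd z)<\infty$.
\end{lemma}

\begin{proof}
Fix $0<\eta<\alpha-2$ and let $L^1_\eta:=L^1([0,\infty),(1+z)^\eta\dd z)$. Write $\mathcal L$ for the Laplace transform. We use the Paley--Wiener--Gelfand theorem \cite[Chapter 4]{gls}: if $g\in L^1_\eta$ and $1+\mathcal Lg$ has no zero in $\{\operatorname{Re}\lambda\ge0\}$, then $(1+\mathcal Lg)^{-1}=1+\mathcal Lg_1$ for some $g_1\in L^1_\eta$.

Take $g=k-\bar G$. Since $1-\mathcal L\bar G=\lambda\mathcal Lk$, we have $1+\mathcal Lg=(1+\lambda)\mathcal Lk$. This equals $m$ at $\lambda=0$. It is non-zero elsewhere in the half-plane, because $\bar G$ is a probability density and so $|\mathcal L\bar G|<1$ there. Let $\nu:=(\delta_0+g_1)*(\delta_0-G+\bar G)$, where $G$ is viewed as a measure and $g_1,\bar G$ as densities. The second factor has transform $(1+\lambda)\mathcal L\bar G$. Hence $\mathcal L\nu=\mathcal L\bar G/\mathcal Lk$, which gives the claims.
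\end{proof}

For $s\le s_+$ define
\[
Y_n(s):=\hat M(s)+\int\big(\hat H(s-\eps z)-\hat H(-\eps z)\big)\,\nu(\dd z),\qquad Y:=W/m .
\]
The function $Y_n$ is constant to the left of $s_-$. Since $H-\bar G*H=k*M$, Lemma \ref{lem:nu} gives $\nu*(H-\bar G*H)=\bar G*M$. It follows that $Y_n-\cP Y_n=\hat M$, and \eqref{eq:volterra} becomes
\begin{equation}\label{eq:key}
x-Y_n=\cP[\rho\tilde x-Y_n]-\eps U\qquad\text{on }[s_-,s_+\wedge\scol].
\end{equation}
The operator $\cP$ maps bounded functions to continuous ones, so $x-Y_n$ is continuous on this interval.

\begin{lemma}[Convergence of the time change]\label{lem:time}
For $s_-\le s<s'\le s_+\wedge\scol$,
\begin{equation}\label{eq:crude}
\int_s^{s'}x^2\le C\Big(\eps^{-1}+\eps^{-2}\int_s^{s'}|\rho-1|+|\hat H(s')-\hat H(s)|\Big).
\end{equation}
For fixed $T$ the right side is $O(1/\eps)$ when $s,s'\in[-T,T]$. Further, $\hat\tau(s)\to s$ uniformly on $I\cap[-T,T]$ and $Y_n\to Y$ uniformly on $[-T,T]$. Finally,
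\begin{equation}\label{eq:modulus}
|\hat H(s')-\hat H(s)|+|Y_n(s')-Y_n(s)|\le C\lg(s)\qquad(s,s'\le s_+,\ |s-s'|\le1).
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:modulus} for $\hat H$ follows from Lemma \ref{lem:noise} and \eqref{eq:lip}. For $Y_n$ it then follows from $\lg(s-\eps z)\le\lg(s)\lg(z)$ and Lemma \ref{lem:nu}.

The function $\phi=\rho/\sv$ is bounded by $C$, so $|\int_s^{s'}(\phi-\cP\phi)|\le2Cm\eps$. By \eqref{eq:count}, before the collapse,
\[
\phi-\cP\phi=\eps^2p(x)+(\rho-1)/\sv+\eps\hat M .
\]
Integrate, and use \eqref{eq:p} and $\int_s^{s'}\hat M=\eps(\hat H(s')-\hat H(s))$. This gives \eqref{eq:crude}. The bound $O(1/\eps)$ follows from \eqref{eq:rho} and \eqref{eq:modulus}.

Now $c\hat\tau'$ equals $1+\eps\tilde x$ before the collapse and $1$ afterwards. By the Cauchy--Schwarz inequality, $\int_{I\cap[-T,T]}|c\hat\tau'-1|\le C\sqrt\eps$. Thus $\hat\tau(s)\to s$, and \eqref{eq:errors} gives $\hat H-\hat H(0)\to W$ locally uniformly. For $|s|\le T$ the integrand in the definition of $Y_n$ is bounded by $C\lg(z)$. Dominated convergence gives $Y_n\to W/m$.
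\end{proof}

\subsection{Convergence of the offered load}\label{sec:load}
Let $h_n(s):=\eps^{-2}k(s/\eps)$ in case (I). In cases (II) and (III) let $d_n:=\frac12\min(-s_-,s_+)$, which tends to infinity.

\begin{lemma}[The potential]\label{lem:load}
In all cases $U(s)\ge|s|/C-C$ on $I$. Locally uniformly on $\bar J$,
\begin{equation}\label{eq:Ulimit}
cU(s)=\begin{cases}u+\theta s+h_n(s)+o(1)&\text{in case \textup{(I)}},\\ u+V(s)+o(1)&\text{in cases \textup{(II)} and \textup{(III)}}.\end{cases}
\end{equation}
In cases \textup{(II)} and \textup{(III)} we also have
\begin{equation}\label{eq:Uupper}
U(s)\le C(1+s^2),\qquad|\rho(s)-1|\le C\eps(1+|s|)\qquad\text{for }|s|\le d_n+2,
\end{equation}
and, along those $n$ for which $\scol>s_+$,
\begin{equation}\label{eq:far}
\eps^{\alpha-2}d_n^{-\alpha}\int_{s_-}^{d_n+2}|x|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $t_*=0$, and write $z=Z(t_n)+s/\eps$. By the definition of $U$,
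\begin{equation}\label{eq:Uformula}
c\eps^2U(s)=c-1+k(z)+\Delta(z),\qquad \Delta(z):=\mathsf E\big[1-f(Z^{-1}((z-\xi)^+))\big].
\end{equation}
On $[0,t_+]$ we have $1-f(t)\asymp t$, and $Z^{-1}(z)\asymp zK/n$. Therefore
\begin{equation}\label{eq:Delta}
\Delta(z)\ge(z-m)K/(Cn).
\end{equation}

\emph{Case \textup{(I)}.} Here $K/n=\eps^3$, $w=\eps^2$ and $z=s/\eps$. The lower bound on $U$ follows from \eqref{eq:Delta}. Since $\hat\tau(s)\to s$, we have $\eps^{-2}\Delta(s/\eps)\to\theta s$ locally uniformly, which is \eqref{eq:Ulimit}.

\emph{Case \textup{(II)}.} By \eqref{eq:zn} and \eqref{eq:Delta} we can fix $N$ so large that $Nz_n\ge2Z(t_n)$ and $\Delta(z)\ge\delta_n+zK/(Cn)$ for $z\ge Nz_n$. Since $K/n\ge\eps^3$ and $z\ge s/\eps>0$ in this range, the lower bound on $U$ holds there.

For $z\le Nz_n$ we have $|\rho-1|\le C\delta_n$. Apply \eqref{eq:crude} to the part of this range that precedes the collapse. It has length at most $N\eps z_n$ on the scale $s$, so by \eqref{eq:zn} and \eqref{eq:modulus},
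\begin{equation}\label{eq:L1}
\int x^2\le C\big(\eps^{-1}+\eps^{-1}\delta_nz_n+\eps z_n\log z_n\big)\le C/\eps,\qquad \int|x|\le C\sqrt{z_n}.
\end{equation}
Integrating $1/(c\sv)$, we find $(n/K)Z^{-1}(z)=z+O(\sqrt{z_n})$ for $z\le Nz_n$. In particular $Z(t_n)=z_n+O(\sqrt{z_n})$. Moreover,
\[
\Delta(z)=\theta zK/n+O(z_n^{1/2-\alpha}+\delta_n^2)=\theta zK/n+o(\eps^2),
\]
where the last step uses $\alpha>2$. Put $V_n(s):=\eps^{-2}(\Gamma(z_n+s/\eps)-\Gamma(z_n))$. By \eqref{eq:Uformula}, uniformly for $z\le Nz_n$,
\[
cU(s)=u+V_n\big(s+\eps(Z(t_n)-z_n)\big)+o(1),\qquad \eps(Z(t_n)-z_n)\to0 .
\]
We have $V_n(0)=V_n'(0)=0$ and $V_n''(s)=\eps^{-4}G'(z_n+s/\eps)$. Since $\eps z_n\to\infty$, it follows that $V_n\to V$ locally uniformly, which gives \eqref{eq:Ulimit}. Convexity of $V_n$ gives the rest of the lower bound. Next, $V_n''\le C$ for $s\ge-2\eps z_n/3$, while $d_n\sim\eps z_n/2$ and $\delta_n\le C\eps$. This gives \eqref{eq:Uupper}. By \eqref{eq:L1}, the left side of \eqref{eq:far} is at most $C\eps^{-2}z_n^{1/2-\alpha}\asymp z_n^{1-\alpha/2}\to0$.

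\emph{Case \textup{(III)}.} Here $w=\eps$ and $-s_-\asymp s_+\asymp1/\eps$. We have $cU=u+\cP\phi$ with $\phi:=\eps^{-2}(1-c\rho)$. By \eqref{eq:peak} and \eqref{eq:lip}, $\phi(s)\asymp\min(s^2,\eps^{-2})$ for all $s\le s_+$. By Lemma \ref{lem:time}, $\phi(s)\to\theta s^2$ locally uniformly. Since $\min(\eps^2\xi^2,\eps^{-2})\le\xi$, we have $\phi(s-\eps\xi)\le C(s^2+\xi)$. These facts give \eqref{eq:Uupper} and, by dominated convergence, \eqref{eq:Ulimit}. Restricting the average to $\{\eps\xi\le1\}$ gives the lower bound. Finally $|x|\le L/\eps$ before the collapse, so the left side of \eqref{eq:far} is $O(\eps^{2\alpha-4})$.
\end{proof}

\subsection{An upper barrier}\label{sec:barrier}
In this section $V_0$ is any potential that is continuous on $\bar J$. We write $\bar Y(s):=\int_{s-1}^sY$, and similarly $\bar Y_n$. The first step uses classical Sturm theory, cf.\ \cite[Chapter XI]{hartman}.

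\begin{lemma}[A strict supersolution]\label{lem:super}
If $u>\Lambda(V_0)$, there is $\omega\in C^1(\R)$ with compactly supported derivative such that $\varphi:=\omega-\bar Y$ satisfies
\begin{equation}\label{eq:super}
m\varphi'>a(\varphi+Y)^2-V_0-u\qquad\text{on }\bar J .
\end{equation}
\end{lemma}

\begin{proof}
Let $A:=m^2/a$ and $\Lambda(V_0)<u_1<u_2<u$. For $i=1,2$ consider
\begin{equation}\label{eq:linear}
(A\psi'+W\psi)'=(V_0+u_i)\psi+W\psi' .
\end{equation}
This is a linear system for $(\psi,A\psi'+W\psi)$ with continuous coefficients on $\bar J$. Suppose a non-trivial solution has two zeros. Multiplying by $\psi$ and integrating between them gives $\mathcal E(\psi)=u_i\|\psi\|_2^2$ for the restriction of $\psi$ to that interval. By approximation in $H^1_0$, this contradicts $u_i>\Lambda(V_0)$.

For $i=1$, take solutions that vanish at points decreasing to $\inf J$ and are positive to the right of them. Normalize their initial data at $s=1$ to have length one. A subsequential limit $\psi_1$ is a non-trivial non-negative solution. It has no double zero, so $\psi_1>0$ on $J$.

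Let $\psi_2$ solve \eqref{eq:linear} for $i=2$ with the same data at $s=1$. Then
\[
A(\psi_1\psi_2'-\psi_2\psi_1')'=(u_2-u_1)\psi_1\psi_2 .
\]
As long as $\psi_2>0$, the Wronskian $\psi_1\psi_2'-\psi_2\psi_1'$ has the sign of $s-1$, and so $\psi_2/\psi_1\ge1$. Hence $\psi_2>0$ on $J$. If $J=(0,\infty)$, the Wronskian is negative at zero, which rules out $\psi_2(0)=0$. So $\psi_2>0$ on $\bar J$.

The functions $x_i:=-(m/a)\psi_i'/\psi_i$ satisfy $m(x_i-Y)'=ax_i^2-V_0-u_i$. Their difference $g:=x_1-x_2$ has the sign of $s-1$, and
\[
mg'=ag(g+2x_2)+u_2-u_1 .
\]
If $x_2\ge0$ for all large $s$, then $mg'\ge ag^2$ there and $g$ explodes, which is impossible. So $x_2<0$ at arbitrarily large times. If $J=\R$, the same argument backwards in time shows that $x_2>0$ at arbitrarily negative times.

The choice $\omega=\omega_2:=x_2-Y+\bar Y$ satisfies \eqref{eq:super}, and it remains to make it eventually constant. By \eqref{eq:modulus}, $|Y-\bar Y|+|\bar Y'|\le R\lg$ for some $R$. Since $V_0$ grows at least linearly, there is $T$ such that a constant $\omega$ satisfies \eqref{eq:super} at every $s\in\bar J$ with $|s|\ge T$ and $|\omega|\le R\lg(s)$. Choose $T_+>T$ with $x_2(T_+)<0$, so that $\omega_2(T_+)<R\lg(T_+)$. Let $\omega$ follow $\omega_2$ until $T_+$, then rise linearly to $R\lg(T_+)$, and then stay constant. If the ramp is steep enough, \eqref{eq:super} holds on it.

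If $J=\R$, choose also $T_-<-T$ with $x_2(T_-)>0$, and let $\omega$ rise steeply from the constant $-R\lg(T_-)$ to $\omega_2(T_-)$ just before $T_-$. If $J=(0,\infty)$, extend $\omega$ to the left in any $C^1$ and eventually constant way. At each corner both one-sided derivatives satisfy the strict inequality, so the corners can be rounded.
\end{proof}

The next proof uses the first-contact argument familiar from monotone approximation schemes \cite{bs}.

\begin{proposition}[No collapse above the eigenvalue]\label{prop:upper}
Suppose that $u>\Lambda(V_0)$ and that, for every $T$,
\begin{equation}\label{eq:minorant}
\liminf_{n\to\infty}\ \inf_{I\cap[-T,T]}(U-V_0)\ge u .
\end{equation}
Then $\scol>s_+$ for large $n$, and $\sup_{t\le t_+}Q(t)\le(1+o(1))K$.
\end{proposition}

\begin{proof}
Take $\omega$ from Lemma \ref{lem:super}, and put $\varphi_n:=\omega-\bar Y_n$ and $X_n:=\varphi_n+Y_n$. To the left of $s_-$ we have $X_n=\omega$. So by \eqref{eq:modulus} and \eqref{eq:lip}, for all $s\le s_+$,
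\begin{equation}\label{eq:X}
|X_n(s)|+|\varphi_n'(s)|\le C\lg(s),\qquad |X_n(s)|\le C\log(1/\eps).
\end{equation}
It suffices to prove that $x<X_n$ on $[s_-,s_+\wedge\scol]$ for large $n$, because $x\ge(L-1)/\eps$ at a collapse.

Suppose this fails along a subsequence. The function $x-X_n$ is continuous and $x(s_-)=-1/\eps<X_n(s_-)$. So there is a first time $s_n$ with $x(s_n)=X_n(s_n)$. By \eqref{eq:key} and the monotonicity of $x\mapsto\tilde x$, at $s_n$ we have
\[
\varphi_n\le\cP\big[\rho(X_n+\eps p(X_n))-Y_n\big]-\eps U,
\]
that is,
\[
U+\eps^{-1}(\varphi_n-\cP\varphi_n)\le\cP[\rho\,p(X_n)]+\eps^{-1}\cP[(\rho-1)X_n].
\]
By \eqref{eq:rho}, $\cP|\rho-1|\le\eps^2U+C\eps^{\alpha-1}$. So the last term is at most $C\log(1/\eps)(\eps U+C\eps^{\alpha-2})$. Using \eqref{eq:p} and \eqref{eq:X}, we arrive at
\begin{equation}\label{eq:touch}
(1-o(1))U(s_n)+\int_0^\infty k(z)\varphi_n'(s_n-\eps z)\,\dd z\le(a+o(1))\cP[X_n^2](s_n)+o(1).
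\end{equation}
Both $\int k(z)\lg(z)\,\dd z$ and $\mathsf E[\lg(\xi)^2]$ are finite. Thus \eqref{eq:X} and \eqref{eq:touch} imply $U(s_n)\le C\lg(s_n)^2$, and $s_n$ is bounded by Lemma \ref{lem:load}. Along a further subsequence $s_n\to s\in\bar J$. By \eqref{eq:minorant}, Lemma \ref{lem:time} and dominated convergence, \eqref{eq:touch} yields
\[
V_0(s)+u+m\varphi'(s)\le a(\varphi(s)+Y(s))^2 .
\]
This contradicts \eqref{eq:super}.
\end{proof}

\subsection{An energy inequality}\label{sec:energy}
In this section we assume that $\scol>s_+$ along a subsequence, and restrict to it. In case (I) we now use $x^3\bar G(x)\to\ell$, which allows us to take $\alpha=11/4$ in \eqref{eq:tail}. Let $\pi(s):=(1+|s|)^{-\alpha}$.

For a smooth $\chi$ with compact support in $(s_-,s_+)$ define
\[
D(s):=\frac{\mathsf E[\chi(s+\eps\xi)]-\chi(s)}{\eps}=\int_0^\infty k(z)\chi'(s+\eps z)\,\dd z,\qquad \tilde D:=\rho D+\frac{\rho-1}{\eps}\chi .
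\]
Multiply \eqref{eq:key} by $\chi$ and integrate, using $\int\chi\,\cP\phi=\int(\chi+\eps D)\phi$. This gives the exact identity
\begin{equation}\label{eq:energy}
\int\chi U=\int\chi\,p(x)+\int\tilde D\tilde x-\int DY_n .
\end{equation}
For fixed $\chi$, the function $D$ vanishes to the right of the support of $\chi$, and
\begin{equation}\label{eq:D}
|D-m\chi'|\le C\eps^{\alpha-2}\pi .
\end{equation}
Indeed, the left side is everywhere at most $C\int k(z)\min(\eps z,1)\,\dd z\le C\eps^{\alpha-2}$. At distance $d\ge1$ to the left of the support it equals $\eps^{-2}|\int\chi(s')\bar G((s'-s)/\eps)\,\dd s'|\le C\eps^{\alpha-2}d^{-\alpha}$. We also note that $|Y_n(s)|\le C(1+|s|)\lg(s)$ by Lemma \ref{lem:time}. This bound is integrable against $\pi$ because $\alpha>2$.

\begin{lemma}[A weighted bound on the past]\label{lem:past}
For every $T$, $\eps^{\alpha-2}\int_{-\infty}^T\pi|x|\to0$.
\end{lemma}

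\begin{proof}
In case (I), Lemma \ref{lem:time} gives $\int_0^T|x|\le C\eps^{-1/2}$, and $\alpha-2=3/4$.

In the other cases let $e_j:=\int_j^{j+1}|x|$ for integers $j\le d_n+1$. Fix a smooth $\chi_0\ge0$ that equals one on $[0,1]$ and is supported in $[-1,2]$. For $|j|\le d_n$ apply \eqref{eq:energy} to $\chi=\chi_0(\cdot-j)$. By \eqref{eq:D} for $\chi_0$ we have $|D(s)|\le C\pi(s-j)$, and so $|\int DY_n|\le C(1+j^2)$. With \eqref{eq:p} and \eqref{eq:Uupper} we obtain
\[
\int\chi x^2\le C(1+j^2)+C(1+|j|)\int\chi|x|+C\sum_{i\le j+1}\pi(i-j)e_i .
\]
The middle term is at most $\frac12\int\chi x^2+C(1+j^2)$. Since $e_j^2\le\int\chi x^2$, for every $\eta>0$ there is $C_\eta$ with
\[
e_j\le C_\eta(1+|j|)+\eta\sum_{i\le j+1}\pi(i-j)e_i,\qquad|j|\le d_n .
\]
Multiply by $\pi(j)$ and sum over $|j|\le d_n$. We have $\sum_j\pi(j)(1+|j|)<\infty$ and $\sum_j\pi(j)\pi(i-j)\le C\pi(i)$. So for small $\eta$ the finite sum $\Sigma:=\sum_{i\le d_n+1}\pi(i)e_i$ satisfies
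\[
\Sigma\le C+\tfrac12\Sigma+d_n^{-\alpha}\int_{s_-}^{d_n+2}|x| ,
\]
where the last term accounts for the indices with $|i|>d_n$. The claim follows from \eqref{eq:far}.
\end{proof}

\begin{proposition}[Collapse below the eigenvalue]\label{prop:lower}
If $\scol>s_+$ for infinitely many $n$, then $u\ge\Lambda(V)$.
\end{proposition}

\begin{proof}
Let $\psi\in C_c^\infty(J)$ with $\|\psi\|_2=1$, and apply \eqref{eq:energy} to $\chi=\psi^2$. By \eqref{eq:Ulimit} the left side tends to $u+\int V\psi^2$. In case (I) this uses that $h_n(s)\to\ell/(2s^2)$ locally uniformly on $(0,\infty)$. By \eqref{eq:D} and Lemma \ref{lem:time}, $\int DY_n\to\int2\psi\psi'W$.

By \eqref{eq:rho} and \eqref{eq:D} we have $|\tilde D-m\chi'|\le C\eps^{\alpha-2}\pi$, and this difference vanishes to the right of the support of $\chi$. Lemma \ref{lem:past} therefore gives
\begin{align*}
\int\chi\,p(x)+\int\tilde D\tilde x&=\int\big(\psi^2p(x)+2m\psi\psi'\tilde x\big)+o(1)\\
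&\ge-m^2\int\psi'^2\,\frac{\tilde x^2}{p(x)}+o(1),
\end{align*}
where the ratio is read as $1/a$ at $x=0$. By \eqref{eq:p} the ratio is bounded and tends to $1/a$ as $\eps x\to0$. By Lemma \ref{lem:time}, $\eps x\to0$ in $L^2$ on the support of $\psi$. Bounded convergence gives
\[
u+\int V\psi^2\ge-\frac{m^2}{a}\int\psi'^2-\int2W\psi\psi' ,
\]
that is, $u\ge\mathcal E(\psi)$. Now take the supremum over $\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}
We first exclude a late collapse. Choose $t'\in(t_*,t_+)$ and let $\bar f:=\sup_{t\ge t'}f(t)<1$. Choose $y\in(1,L)$ with $r(y)>\bar f$. Suppose that $Q$ first exceeds $yK$ at a time after $t_+$, necessarily an arrival time $T_i$. Until then every customer is served at rate at least $\lambda:=ncv(y)/K$. Hence
\[
yK<1+\#\{j\ne i:T_j\le T_i<T_j+S_j/\lambda\}.
\]
Given $T_i=t>t_+$, the count on the right is binomial with mean at most
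\[
n\int_0^tf(t'')\bar G(\lambda(t-t''))\,\dd t''\le\frac n\lambda\big(\bar f+k(\lambda(t_+-t'))\big)=yK\Big(\frac{\bar f}{r(y)}+o(1)\Big).
\]
Chernoff's bound and a union bound over $i$ give
\begin{equation}\label{eq:late}
\Prob(Q\text{ first exceeds }yK\text{ after time }t_+)\le n\,\mathrm e^{-K/C}\to0 .
\end{equation}

Let $E_n(u)$ be the event that the queue with capacity $c_n+u\eps^2$ never collapses. Apply Fatou's lemma on the probability space of Section \ref{sec:noise}. Proposition \ref{prop:lower} gives
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\Prob(E_n(u))\le\Prob(\Lambda(V)\le u).
\end{equation}
Proposition \ref{prop:upper} and \eqref{eq:late} give, for every deterministic $V_0$ satisfying \eqref{eq:minorant},
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\Prob(E_n(u))\ge\Prob(\Lambda(V_0)<u).
\end{equation}
The initial subsequence in Section \ref{sec:noise} was arbitrary, so both bounds hold along the full sequence.

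In cases (II) and (III) we take $V_0=V$. In case (I) we take $V_0(s)=V(s+\delta)-\theta\delta$ with $\delta>0$. It satisfies \eqref{eq:minorant} because $h_n(s)\ge h_n(s+\delta)$. Shift the test functions in \eqref{eq:Lambda} to the right by $\delta$. By stationarity of the increments of $W$, the variable $\Lambda(V_0)$ is stochastically at most $\Lambda(V)+\theta\delta$. Letting $\delta\downarrow0$ shows that \eqref{eq:liminf} holds with $V$ in place of $V_0$.

Finally,
\[
\{\eps^{-2}(\cC_n-c_n)<u\}\subseteq E_n(u)\subseteq\{\eps^{-2}(\cC_n-c_n)\le u\}.
\]
Since $u$ is arbitrary, \eqref{eq:limsup} and \eqref{eq:liminf} imply the theorem.\qed

\section{Sharpness of the tail condition}\label{sec:tw}
We now prove Theorem \ref{th:tw}, using the scaling of case (I). Then $\eps^2\sim\kappa^{2/3}n^{-1/3}$ and $\sigma^2=2m/\kappa^2$. Let $\Lambda_0$ be the value of \eqref{eq:Lambda} for the potential $\theta s$ on $(0,\infty)$.

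We need two facts from \cite[Theorem 1.1 and Section 2]{rrv}. First, $TW_\beta$ has the law of
\[
\sup\Big\{\frac2{\sqrt\beta}\int\psi^2\,\dd B-\int(\psi'^2+s\psi^2)\,\dd s:\ \psi\in C_c^\infty(0,\infty),\ \|\psi\|_2=1\Big\}.
\]
(The supremum is taken there over a weighted Sobolev space, in which $C_c^\infty(0,\infty)$ is dense and on which the form is continuous.) Second, every maximizing sequence has a subsequence converging in $L^2$ to an eigenfunction \cite[proof of Corollary 2.6]{rrv}.

\begin{proof}[Proof of Theorem \ref{th:tw}]
Rescale time in \eqref{eq:Lambda} by the factor $(m^2/(a\theta))^{1/3}$. Brownian scaling gives
\[
\Lambda_0\stackrel{\mathrm d}{=}\Big(\frac{\theta^2m^2}{a}\Big)^{1/3}TW_\beta,\qquad\beta=\frac{4\theta m^2}{a\sigma^2}=\frac{\kappa^2\theta\,\E[S^2]}{a}.
\]
Thus \eqref{eq:tw} says that $\eps^{-2}(\cC_n-1)\dconv\Lambda_0$. If $x^3\bar G(x)\to0$, this is Theorem \ref{th:main} with $\ell=0$.

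For the converse, recall that \eqref{eq:Ulimit} and \eqref{eq:liminf} were proved with no tail assumption beyond \eqref{eq:tail}, and that they apply along any subsequence. Suppose that $x_j^3\bar G(x_j)\ge9b>0$ for some $x_j\to\infty$. Since $\eps\sim\kappa^{1/3}n^{-1/6}$, there is a subsequence $n_j$ along which $1/\eps\sim x_j/2$. Along it, for large $j$,
\[
h_n(1)\ge\eps^{-2}(x_j-\eps^{-1})\bar G(x_j)\ge b .
\]
As $h_n$ is non-negative and non-increasing, $V_0(s):=\theta s+b(1-s)^+$ satisfies \eqref{eq:minorant}. Hence, for all $u$,
\begin{equation}\label{eq:necessity}
\liminf_{j\to\infty}\Prob\big(\eps^{-2}(\cC_{n_j}-1)\le u\big)\ge\Prob(\Lambda(V_0)<u).
\end{equation}

Almost surely $\Lambda(V_0)<\Lambda_0$. Otherwise a maximizing sequence $\psi_i$ for $\Lambda(V_0)$ would also be one for $\Lambda_0$, with $\int(1-s)^+\psi_i^2\to0$. A subsequential limit would be an eigenfunction that vanishes on $[0,1]$, which is impossible for a non-trivial solution of a linear system such as \eqref{eq:linear}. So there is a continuity point $u$ of the law of $\Lambda_0$ with $\Prob(\Lambda(V_0)<u<\Lambda_0)>0$. For this $u$ the right side of \eqref{eq:necessity} exceeds $\Prob(\Lambda_0\le u)$, and \eqref{eq:tw} fails.

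Finally, if $x^3\bar G(x)\to\infty$, then $h_n\to\infty$ uniformly on compact sets. So \eqref{eq:liminf} applies to $V_0(s)=\theta s+R$ for every $R$. Since $\Lambda(V_0)=\Lambda_0-R$, the last claim follows by letting $R\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have found the limit law of the capacity that a finite pool of customers needs from a shared server that slows down under congestion. In the setting of Theorem \ref{th:tw} this gives a dimensioning rule. To keep the probability of collapse near a prescribed level, the capacity should equal the peak load plus $n^{-1/3}$ times an explicit multiple of a Tracy--Widom quantile. The underlying limit holds exactly when $x^3\bar G(x)\to0$. For the heavier tails of case (II), the load builds up so slowly that the critical capacity lies below the peak load by much more than the scale $\eps^2$ of its fluctuations.

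Several questions are not settled here. We have not treated $K$ below the critical order, where we expect rare excursions to cause the collapse and extreme-value laws to appear. Above the critical order our limit is deterministic, and we have not identified the smaller random fluctuations. Finally, Lemma \ref{lem:nu} has no direct analogue when the service requirement has infinite variance. In that case we expect a fractional Riccati equation to replace the Schr\"odinger operator.

\end{document}
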